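\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tl}{\tilde\lambda}
\newcommand{\tu}{\tilde u}
\begin{document}

\begin{center}
{\LARGE\bf A Square-Root Barrier for Sequential\\[4pt] Safe Screening of Fused Lasso}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:} A sequential screening rule uses the solution at one tuning parameter to enclose the next dual solution in a ball. For Lasso, a relative step $\delta$ allows a radius $O(\delta)$. For fused Lasso with fixed $\lambda_2$, the ball of Shang, Chen and Kong does not shrink with $\delta$. We give a closed-form safe ball whose radius has order $\sqrt\delta$ when the previous solution is nonzero, and we prove that this radius is exactly optimal in the worst case over designs. With $n$ samples, no deterministic procedure guarantees a smaller one from the previous solutions, the column norms and $(n-5)/6$ matrix--vector products. In the same model, the best grid of $N$ values of $\lambda_1\in[a,b]$ fixed in advance has worst-case relative radius $(\frac14+o(1))\sqrt{L/N}$, with $L$ explicit. When both parameters range over a rectangle, the optimal order is $N^{-1/3}$. We also show that dual paths have finite Dirichlet energy, and that every curve of finite energy is, up to translation and scaling, a uniform limit of coordinate projections of dual paths.

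\section{Introduction}
For a response $y\in\R^n$ and a design $X\in\R^{n\times p}$, the fused Lasso of Tibshirani et al.\ \cite{tib} is
\begin{equation}\label{primal}
\min_{\beta\in\R^p}\ \tfrac12\|y-X\beta\|^2+J_\lambda(\beta),\qquad
J_\lambda(\beta)=\lambda_1\|\beta\|_1+\lambda_2\|D\beta\|_1,
\end{equation}
where $\lambda=(\lambda_1,\lambda_2)\in(0,\infty)^2$, $(D\beta)_j=\beta_j-\beta_{j+1}$ and $\|\cdot\|$ is the Euclidean norm. The model is usually solved on a grid of parameters. Safe screening \cite{elg} reduces this work by locating the dual solution in a small region and removing the features that are inactive throughout it.

Good regions are known for one regularizer. Wang et al.\ \cite{edpp} obtained the DPP and EDPP balls for Lasso, whose radius is proportional to the relative step $\delta$ between consecutive parameters. Liu et al.\ \cite{sasvi} derived a dome from two variational inequalities, and Xiang et al.\ \cite{xiang} studied domes and their enclosing balls. For fused penalties, Wang et al.\ \cite{wfy} treated $\lambda_1=0$, and the rule of Ren et al.\ \cite{ren} applies when $\lambda_1/\lambda_2$ is fixed. In all these cases the dual feasible set changes by a dilation.

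Shang, Chen and Kong \cite{sck} instead fixed $\lambda_2$ and decreased $\lambda_1$, so that the feasible set changes its shape. The ball in their Lemma 3.4 has radius at least $\|y\|/2$ for every step. Regions built from a primal--dual pair \cite{gap,dyn} reduce this to $O(\sqrt\delta)$, in agreement with the classical square-root continuity of a projection as a function of the convex set \cite{daniel}. This leaves open whether a cheap estimate can recover the order $\delta$ of Lasso.

In this paper, we determine how far that estimate can be improved. Firstly, we give a safe ball whose radius $r$ satisfies
\[
r^2=\frac{2\lambda_2}{\tl_1+2\lambda_2}\,J_{\tl}(\tilde\beta)\,\delta+O(\delta^2),
\]
where $\tilde\beta\ne0$ is a solution at the previous parameter $\tl$ and $\lambda_1=(1-\delta)\tl_1$. Its derivation adapts \cite{sasvi,xiang}. Secondly, we prove the matching lower bound, which is our main result. For every step size, a deterministic procedure that uses the column norms and at most $(n-5)/6$ products with $X$ or $X^\top$ cannot guarantee a radius below $r$. Note that $n$ products reveal all of $X$. The obstruction applies to every safe rule in this model, whether or not it uses a ball: the margin needed to guarantee elimination of a feature is $(2-O(\delta))r$. Thirdly, we show that the Sobolev space $H^1$ is the exact regularity class of dual paths. Finally, we obtain the optimal radius for grids fixed in advance. Its order is $N^{-1/2}$, with a sharp constant, when $\lambda_2$ is fixed, and $N^{-1/3}$ when both parameters vary. For Lasso it is $O(1/N)$.

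Grids that approximate the optimal value were studied in \cite{giesen,my,grid}. We are not aware of earlier lower bounds for sequential safe regions of \eqref{primal}. Ours are worst-case statements in which $p$ is unrestricted and the designs may be unnormalized and badly conditioned. Example \ref{ex} shows that the square root already occurs with three columns of unit norm.

Section 2 recalls the dual problem and defines the model of computation. Section 3 treats one step of a sequential rule. Section 4 treats paths and grids, and Section 5 concludes.

\section{Preliminaries}
With the extra dual variable $v$ of \cite{sck}, the dual feasible set is
\[
F(\lambda)=\{u\in\R^n:\ \|X^\top u-D^\top v\|_\infty\le\lambda_1\text{ for some $v$ with }\|v\|_\infty\le\lambda_2\}.
\]
The dual solution $u^*(\lambda)$ is the projection of $y$ onto $F(\lambda)$. A vector $\beta$ solves \eqref{primal} if and only if $u=y-X\beta$ lies in $F(\lambda)$ and $\ip{u}{X\beta}=J_\lambda(\beta)$. In that case $u=u^*(\lambda)$, and $(\beta,u,v)$ is a KKT point for any $v$ as above. In particular,
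\begin{equation}\label{basic}
0\le J_\lambda(\beta)=\ip{u}{y-u}=\tfrac14\|y\|^2-\|u-y/2\|^2,
\end{equation}
so both $\|u\|$ and $\|y-u\|$ are at most $\|y\|$. Below, $I$ denotes an interval of indices and $1_I$ its indicator vector. The next lemma is the standard level-set argument; see \cite{bach}.

\begin{Lemma}\label{interval}
A point $u$ lies in $F(\lambda)$ if and only if $|\ip{X1_I}{u}|\le J_\lambda(1_I)$ for all $I$. If a solution has $\beta_j\ne0$, then equality holds at $u^*(\lambda)$ for some $I\ni j$.
\end{Lemma}
\begin{proof}
The function $J_\lambda$ is the support function of $\lambda_1[-1,1]^p+\lambda_2D^\top[-1,1]^{p-1}$. Hence $u\in F(\lambda)$ means that $\ip{u}{X\beta}\le J_\lambda(\beta)$ for all $\beta$. Splitting the level sets of the positive and negative parts of $\beta$ into maximal intervals gives $\beta=\sum_i\pm\mu_i1_{I_i}$, with $\mu_i>0$ and $J_\lambda(\beta)=\sum_i\mu_iJ_\lambda(1_{I_i})$. Both claims follow.
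\end{proof}

\begin{Definition}
The \emph{margin} of feature $j$ at $\lambda$ is
\[
\min_{I\ni j}\ \frac{J_\lambda(1_I)-|\ip{X1_I}{u^*(\lambda)}|}{\sum_{i\in I}\|X_{\cdot i}\|},
\]
where a zero denominator gives $+\infty$. A feature of positive margin is zero in every solution.
\end{Definition}

\begin{Definition}\label{model}
Let $\Gamma$ be a finite set of parameters. A \emph{procedure with $T$ products} is a deterministic algorithm that receives $y$, $\Gamma$, a target $\lambda$, all column norms $\|X_{\cdot j}\|$, and an arbitrary exact KKT point at each element of $\Gamma$. It may multiply $T$ adaptively chosen vectors by $X$ or $X^\top$. It has no other access to $X$, and its other computations are unrestricted. It is \emph{safe} if, on every input, the ball that it returns contains $u^*(\lambda)$, or the features that it eliminates are zero in a solution at $\lambda$.
\end{Definition}

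The tests of \cite{sck} use one product. The model also covers screening after a number of proximal gradient iterations.

\section{Optimal sequential screening for fused Lasso}
\subsection{Dual feasible sets}
We first bound how $F(\lambda)$ can change, and then give a way to construct designs.

\begin{Lemma}\label{vi}
For parameters $\tl$ and $\lambda$, let $\rho_0\le\rho_1$ be the two numbers $\lambda_1/\tl_1$ and $(\lambda_1+2\lambda_2)/(\tl_1+2\tl_2)$. Put $u=u^*(\lambda)$, $\tu=u^*(\tl)$, $w=y-\tu$ and $P=\ip{w}{\tu}$. Then
\begin{gather}
\ip{y-u}{u-\rho_0\tu}\ge0,\qquad \ip{w}{u}\le\rho_1P,\label{dome}\\
\|u-\rho_0\tu\|\le\bigl(|1-\rho_0|+\tfrac12\sqrt{\rho_1-\rho_0}\bigr)\|y\|.\label{modulus}
\end{gather}
\end{Lemma}
\begin{proof}
Since $\|D1_I\|_1\le2\le2|I|$, each $J_\lambda(1_I)$ is a fixed nonnegative combination of $\lambda_1$ and $\lambda_1+2\lambda_2$. Thus $\rho_0F(\tl)\subseteq F(\lambda)\subseteq\rho_1F(\tl)$, and \eqref{dome} follows from the variational inequalities of the two projections. With $d=u-\rho_0\tu$ we have $y-u=w+(1-\rho_0)\tu-d$. So \eqref{dome} gives $\|d\|^2\le(\rho_1-\rho_0)P+|1-\rho_0|\|y\|\|d\|$. As $P\le\|y\|^2/4$, this implies \eqref{modulus}.
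\end{proof}

For an integer $k\ge1$, put $\omega_k(\lambda)=\lambda_1+2\lambda_2/k$. A \emph{constraint of length $k$} is an inequality
\[
|\ip{g}{u}|\le\kappa\,\omega_k(\lambda),
\]
where $g\in\R^n$ and $\kappa>0$ do not depend on $\lambda$. The \emph{block design} of a finite system of constraints has, for each constraint, a block of $k$ columns equal to $g/\kappa$. Gaps of at least $G$ zero columns are placed between the blocks and at both ends. We always take $G\ge2\lambda_2/\lambda_1$ for all parameters in use.

\begin{Lemma}\label{block}
For a block design, $F(\lambda)$ is the set defined by the constraints. Suppose that $u$ is feasible and $y-u=\sum_i\mu_ig_i$, where $\mu_i\ip{g_i}{u}=|\mu_i|\kappa_i\omega_{k_i}(\lambda)$ for each $i$. Then $u=u^*(\lambda)$, and a solution takes the value $\mu_i\kappa_i/k_i$ on block $i$ and zero on the gaps. Such multipliers exist for $u=u^*(\lambda)$.
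\end{Lemma}
\begin{proof}
Taking $I$ to be a block in Lemma \ref{interval} gives its constraint. Conversely, assume the constraints, and let $I$ meet $q\ge1$ blocks in $\ell$ indices altogether. Then $|\ip{X1_I}{u}|\le\ell\lambda_1+2q\lambda_2$. The interval contains $q-1$ inner gaps, each contributing at least $2\lambda_2$ to $J_\lambda(1_I)$. Each end of $I$ contributes at least $\lambda_2$, through either a jump or a whole outer gap. Hence $J_\lambda(1_I)\ge\ell\lambda_1+2q\lambda_2$.

The stated $\beta$ satisfies $X\beta=y-u$ and $\ip{u}{X\beta}=J_\lambda(\beta)$, so it is a solution. The multipliers exist by the optimality conditions for projection onto a polyhedron.
\end{proof}

\subsection{Optimal estimation of the dual solution}
For the rest of this section, $\tl_2=\lambda_2$ and $\lambda_1=(1-\delta)\tl_1$ with $0<\delta<1$. Then
\[
\rho_0=1-\delta,\qquad \rho_1-\rho_0=\eta\delta,\qquad \eta=\frac{2\lambda_2}{\tl_1+2\lambda_2}.
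\]
By \eqref{basic}, either $w=0$ or $P>0$. For $\rho\in[\rho_0,\rho_1]$, define
\[
m_\rho=\frac{y+\rho\tu}{2},\quad
\psi_\rho=\frac{(\ip{w}{m_\rho}-\rho_1P)_+}{\|w\|^2},\quad
c_\rho=m_\rho-\psi_\rho w,\quad
r_\rho^2=\frac{\|y-\rho\tu\|^2}{4}-\psi_\rho^2\|w\|^2,
\]
with $\psi_\rho=0$ if $w=0$. The last quantity is nonnegative by the Cauchy--Schwarz inequality, because
\begin{equation}\label{psi}
\ip{w}{m_\rho}-\rho_1P=\tfrac12\ip{w}{y-\rho\tu}-(\rho_1-\rho)P.
\end{equation}
Write $c=c_{\rho_0}$ and $r=r_{\rho_0}$.

\begin{Theorem}\label{ball}
For every design, $\|u^*(\lambda)-c\|\le r$. If $y,\tu,\tl$ are fixed and $w\ne0$, then $r^2=\eta P\delta+O(\delta^2)$ as $\delta\to0$.
\end{Theorem}
\begin{proof}
We omit the subscript $\rho_0$. The first inequality in \eqref{dome} says that $\|u-m\|\le\|y-\rho_0\tu\|/2$. The second gives $\psi\ip{w}{u-m}\le-\psi^2\|w\|^2$. Therefore
\[
\|u-c\|^2=\|u-m\|^2+2\psi\ip{w}{u-m}+\psi^2\|w\|^2\le r^2.
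\]
We have $y-\rho_0\tu=w+\delta\tu$. For small $\delta$, \eqref{psi} gives $\psi\|w\|^2=\frac12\|w\|^2+(\frac12-\eta)\delta P$. Substitution in $r^2$ proves the expansion.
\end{proof}

\begin{Remark}
For $\lambda_2=0$ and $w\ne0$, these formulas give the EDPP ball \cite{edpp}, of radius at most $\delta\|y\|/2$. The radius in \cite[Lemma 3.4]{sck} is $\|y+\rho_0w\|/2\ge\|y\|/2$. For instance, if $\tu=y/2$, $\tl_1=2\lambda_2$ and $\delta=0.01$, that radius is about $0.75\|y\|$, while $r\approx0.035\|y\|$.
\end{Remark}

\begin{Example}\label{ex}
Let $0<t<1/2$, $\lambda_2=1$, $y=(4,0,0)^\top$ and
\[
X=\frac14\begin{pmatrix}4&-3&-3\\0&-3t&-3t\\0&\sqrt{7-9t^2}&-\sqrt{7-9t^2}\end{pmatrix}.
\]
The columns have unit norm. At $\lambda_1=1$, the solution is $\beta=(2,0,0)$ with $u^*=(2,0,0)$. At $\lambda_1=1-3t^2$, it is $\beta=(1+3t^2,-\frac23,-\frac23)$ with $u^*=(2-3t^2,-t,0)$. In both cases $v=(1,\frac12)$ gives $X^\top u^*-D^\top v=\lambda_1(1,-1,-1)$, which verifies the KKT conditions. So the step $\delta=3t^2$ moves the dual solution by $\sqrt{\delta/3}$ in a direction orthogonal to $y$ and $\tu$.
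\end{Example}

All our lower bounds use such a sideways move. The next lemma hides its sign from any procedure with few products. The last step of the proof is a resisting oracle in the manner of Nemirovsky \cite{nem}.

\begin{Lemma}\label{hide}
Let $E\subset\R^n$ be a subspace of codimension at least $6T+2$ that contains $y$ and a unit vector $e$. Consider a finite system of constraints with vectors in $E$. Suppose that only one of them, called marked, depends on a sign $\sigma=\pm1$, and that it has the form
\[
|\ip{g}{u}+\sigma\tau\ip{e}{u}|\le\kappa\omega_k .
\]
Let $u_\sigma$ be the projection of $y$ onto the system at $\lambda$. Suppose that, at each element of $\Gamma$, the projection of $y$ onto the unmarked constraints is orthogonal to $e$ and satisfies the marked constraint.

Then, for every procedure with $T$ products and every $\varepsilon>0$, there are designs $X_+$ and $X_-$ with common KKT points on $\Gamma$ such that the procedure receives identical inputs and answers, and the dual solution of $X_\sigma$ at $\lambda$ is within $\varepsilon$ of $u_\sigma$.
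\end{Lemma}
\begin{proof}
\emph{The designs.} Put $d=3T+1$. Let $z\in\R^{2d}$ denote the coordinates of $u$ along $2d$ fixed orthonormal vectors of $E^\perp$. Let $q_{-T},\dots,q_T\in\R^d$ be orthonormal, with $q_0$ the first coordinate vector. The other $q_i$ will be chosen last. Define an orthogonal matrix $Q$ by $Qq_i=q_{i+1}$ for $i<T$, $Qq_T=\sigma q_{-T}$, and $Qx=x$ for $x$ orthogonal to all $q_i$. Set
\[
Z=\begin{pmatrix}I_d&-I_d/2\\-Q/2&I_d\end{pmatrix}.
\]
Every column of $Z$ has norm $\sqrt5/2$, and $\|Z^{-1}\|\le2$. Moreover,
\[
s_\sigma:=(Z^{-1})_{11}=\ip{q_0}{(I_d-Q/4)^{-1}q_0}=\frac1{1-\sigma4^{-(2T+1)}}.
\]
Since $s_+\ne s_-$, there are $\alpha,\alpha'$ with $\alpha-\alpha's_\sigma=\sigma\tau$ for both signs. Let $e_1$ be the first coordinate vector of $\R^{2d}$. For a large $M$, replace the marked constraint by
\begin{equation}\label{lift}
|\ip{g}{u}+\alpha\ip{e}{u}+\alpha'Mz_1|\le\kappa\omega_k,\qquad
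\|MZ^\top z+\ip{e}{u}e_1\|_\infty\le\omega_1/M.
\end{equation}
These are one constraint of length $k$ and $2d$ constraints of length one. Let $X_\sigma$ be the block design of the new system. Its column norms do not depend on $Q$.

\emph{The solutions on $\Gamma$.} The projection $u^\circ$ onto the unmarked constraints has $z=0$ and $\ip{e}{u^\circ}=0$, so it satisfies \eqref{lift}. By Lemma \ref{block} it is the dual solution, with a primal solution supported on the unmarked blocks. The vector $X_\sigma^\top u^\circ$ does not depend on $Q$. Hence one KKT point serves all $Q$.

\emph{The solution at $\lambda$.} Adding the component $z=-\ip{e}{u_\sigma}Z^{-\top}e_1/M$ to $u_\sigma$ gives a feasible point. Thus the dual solution $u^*$ of $X_\sigma$ satisfies $\|y-u^*\|^2\le\|y-u_\sigma\|^2+O(M^{-2})$.

Conversely, \eqref{lift} forces $Mz_1=-s_\sigma\ip{e}{u}+O(1/M)$. So the $E$-component of $u^*$ satisfies the original system after division by a factor $1+O(1/M)$. The variational inequality for $u_\sigma$ then gives $\ip{y-u_\sigma}{u^*-u_\sigma}\le O(1/M)$. Consequently,
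\begin{equation}\label{close}
\|u^*-u_\sigma\|^2=\|y-u^*\|^2-\|y-u_\sigma\|^2+2\ip{y-u_\sigma}{u^*-u_\sigma}\le O(1/M),
\end{equation}
uniformly in $Q$. Fix $M$ so that this is at most $\varepsilon^2$, and then fix the gaps.

\emph{The answers.} The $l$-th product requires applying $Q$ or $Q^\top$ to one vector $x_l\in\R^d$. At that moment, choose orthonormal $q_l,q_{-l}$ orthogonal to $x_1,\dots,x_l$ and to all $q_i$ with $|i|<l$. This is possible because $d\ge3l+1$. All later $q_i$ will also be orthogonal to $x_l$. Hence $Qx_l$ and $Q^\top x_l$ equal
\[
x_l+\sum_{|i|<l}\ip{q_i}{x_l}(q_{i\pm1}-q_i),
\]
with the upper and lower sign respectively. These vectors depend neither on later choices nor on $\sigma$.
\end{proof}

\begin{Theorem}\label{lower}
Let $n\ge6T+5$ and $\Gamma=\{\tl\}$. Let $y\ne0$ and $\tu$ be any vectors of $\R^n$ with $w=0$ or $P>0$. For every $\varepsilon>0$ and every safe procedure with $T$ products that returns a ball, there is an input with $u^*(\tl)=\tu$ on which the radius is at least $r-\varepsilon$.
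\end{Theorem}
\begin{proof}
Take a three-dimensional space $E$ containing $y$, $\tu$ and a unit vector $e$ orthogonal to both. Let $\rho=\omega_k(\lambda)/\omega_k(\tl)<1$, which decreases to $\rho_0$ as $k\to\infty$. Put $u_\sigma=c_\rho+\sigma r_\rho e$ and
\[
P'=\ip{y-c_\rho}{\tu}=\tfrac12P+\tfrac12(1-\rho)\|\tu\|^2+\psi_\rho P>0.
\]
Consider the constraints
\begin{equation}\label{two}
|\ip{w}{u}|\le P\,\frac{\omega_1}{\omega_1(\tl)},\qquad
|\ip{y-u_\sigma}{u}|\le P'\,\frac{\omega_k}{\omega_k(\tl)}.
\end{equation}
The second is marked, and the first is omitted if $w=0$. At $\tl$, the projection onto the unmarked constraint is $\tu$. It is orthogonal to $e$ and satisfies the marked constraint with equality.

At $\lambda$, the right-hand sides are $\rho_1P$ and $\rho P'$. We have $\ip{w}{u_\sigma}=\min\{\ip{w}{m_\rho},\rho_1P\}\in[0,\rho_1P]$. The point $u_\sigma$ lies on the sphere with diameter $[\rho\tu,y]$, so
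\[
\ip{y-u_\sigma}{u_\sigma}=\rho\ip{y-u_\sigma}{\tu}=\rho P'.
\]
By Lemma \ref{block}, $u_\sigma$ is the projection at $\lambda$. By Lemma \ref{hide}, the returned ball must contain points arbitrarily close to both $u_+$ and $u_-$. These are at distance $2r_\rho$, and $r_\rho\to r$ as $k\to\infty$.
\end{proof}

\subsection{The limit of safe feature elimination}
We now pass from balls to arbitrary elimination rules.

\begin{Theorem}\label{rule}
(i) A safe procedure with one product eliminates every feature of margin greater than $2r$, in $O(np)$ operations.

(ii) Fix $y,\tu,\tl$ with $P>0$, and let $n\ge6T+5$ and $\Gamma=\{\tl\}$. For all small $\delta$, every safe procedure with $T$ products keeps a feature of margin at least $(2-O(\delta))r$ on some input with $u^*(\tl)=\tu$. The implied constant depends only on $y,\tu,\tl$.
\end{Theorem}
\begin{proof}
(i) Eliminate $j$ if
\[
|\ip{X1_I}{c}|+r\sum_{i\in I}\|X_{\cdot i}\|-J_\lambda(1_I)<0\quad\text{for all }I\ni j.
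\]
By Lemma \ref{interval} and Theorem \ref{ball}, this test is safe and succeeds when the margin exceeds $2r$. For either sign of the inner product, the left side is a sum of two terms, one for each endpoint of $I$. Given $X^\top c$, prefix and suffix maxima therefore evaluate all tests in $O(p)$ operations.

(ii) For small $\delta$, choose $k$ in the preceding proof so that $r_\rho\ge(1-\delta)r$ and $\psi_\rho>0$. Then $\ip{w}{c_\rho}=\rho_1P$. Add to \eqref{two} the unmarked constraint
\[
|\ip{g}{u}|\le(2-\delta)r_\rho\,\frac{\omega_1}{\omega_1(\lambda)},\qquad g=e+\frac{r_\rho}{\rho_1P}\,w,
\]
and let $j$ be its column. We have $\|g\|=1+O(\delta)$ and
\[
\ip{g}{\tu}=r_\rho/\rho_1,\qquad \ip{g}{u_-}=0,\qquad \ip{g}{u_+}=2r_\rho .
\]
So $\tu$ satisfies the new constraint at $\tl$, and Lemma \ref{hide} still applies. Take $\varepsilon<\delta r_\rho/\|g\|$. Choose $M$ so that \eqref{close} gives accuracy $\varepsilon$ both with and without the new constraint.

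Let $X_+^0$ be $X_+$ with column $j$ set to zero. By Lemma \ref{block} it has a solution with $\beta_j=0$. If $X_+$ also had a solution with $\beta_j=0$, that vector would solve both problems, and their dual solutions would agree. This is impossible, since the dual solution of $X_+^0$ is within $\varepsilon$ of $u_+$ and violates the new constraint. Thus the procedure must keep $j$ for $X_+$, and hence also for $X_-$.

For $X_-$, the dual solution is within $\varepsilon$ of $u_-$. An interval containing $j$ and no whole gap has ratio at least $(2-2\delta)r_\rho/\|g\|$ in the definition of the margin. Any other interval containing $j$ has ratio at least $G\lambda_1/S-\|y\|$, where $S$ is the sum of all column norms. As $S$ depends on neither $G$ nor $Q$, a large $G$ completes the proof.
\end{proof}

\begin{Remark}
We make no comparison with the fusion test in part 2) of \cite[Theorem 3.2]{sck}, because it is not safe as stated. For $X=(0,0,1,0)$, $y=2$ and $\lambda=(1,\frac14)$, it declares $\beta_2=\beta_3$, whereas the unique solution is $(0,0,\frac12,0)$.
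\end{Remark}

\section{Dual paths and tuning grids}
\subsection{Regularity of the dual path}
Fix $\lambda_2>0$ and $0<a<b$. For $t\in[a,b]$, write $u_t=u^*(t,\lambda_2)$ and $J_t=J_{(t,\lambda_2)}$, and let $\beta_t$ be any solution. For $s<t$, the KKT conditions give
\begin{equation}\label{mono}
\begin{split}
\|u_s-u_t\|^2&=\ip{u_s-u_t}{X\beta_t-X\beta_s}\\
&\le J_s(\beta_t)+J_t(\beta_s)-J_s(\beta_s)-J_t(\beta_t)=(t-s)(\|\beta_s\|_1-\|\beta_t\|_1).
\end{split}
\end{equation}
This monotonicity inequality bounds the energy of the path. The next theorem shows that no stronger regularity holds uniformly over designs. Its proof combines the maximal-function bound on increments (see \cite{haj}) with an interpolation argument in the spirit of \cite{thg}.

\begin{Theorem}\label{sobolev}
(i) Every dual path is absolutely continuous on $[a,b]$, and $\int_a^b\|du_t/dt\|^2dt\le\|y\|^2/(4a)$.

(ii) There is a constant $C=C(a,b,\lambda_2)$ with the following property. Let $\gamma:[a,b]\to\R^d$ be absolutely continuous, with $\gamma(a)=0$ and $\int_a^b\|\gamma'\|^2\le1$. For every finite $\Gamma\subset[a,b]$, there is an instance with $n=d+2$ and $\|y\|\le C$ in which $d$ fixed coordinates of $u_t$ equal $\gamma(t)$ for all $t\in\Gamma$. These coordinates converge uniformly to $\gamma$ as the mesh of $\Gamma$ tends to zero.
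\end{Theorem}
\begin{proof}
(i) By \eqref{mono} and \eqref{basic}, every partition of $[a,b]$ satisfies
\[
\sum_i\frac{\|u_{t_{i+1}}-u_{t_i}\|^2}{t_{i+1}-t_i}\le\|\beta_a\|_1\le\frac{\|y\|^2}{4a}.
\]
This is F.~Riesz's criterion for the claim.

(ii) Let $H(x)$ be the supremum of the averages of $\|\gamma'\|$ over the subintervals containing $x$. By the Hardy--Littlewood inequality, $\int_a^bH^2$ is bounded by an absolute constant. For a large $Y$, define $f$ and $m$ by
\[
f(a)=Y^2/2,\qquad f'(a)=-Y,\qquad f''=8+2H^2,\qquad m=\sqrt{2f-\|\gamma\|^2}.
\]
All implied constants, and the choice of $Y$, depend only on $a,b,\lambda_2$. Since $\|\gamma\|\le\sqrt{b-a}$, we have $f'=-Y+O(1)$ and $m(t)=Y-(t-a)+O(1/Y)$. Also $m'=(f'-\ip{\gamma}{\gamma'})/m$, so $|m'|\le2+\|\gamma'\|/2$.

Put $w_t=(m(t),-\gamma(t))$, so that $\|w_t\|^2=2f(t)$. For $x$ between $s$ and $t$,
\[
\|w_s-w_t\|^2\le\bigl((2+H(x)/2)^2+H(x)^2\bigr)(s-t)^2\le f''(x)(s-t)^2.
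\]
Taylor's formula with integral remainder now gives $f(s)-f(t)-f'(t)(s-t)\ge\frac12\|w_s-w_t\|^2$. Let $\bar y=(Y+a+\frac74\lambda_2,0)$ and $\bar u_t=\bar y-w_t$. Then
\[
\ip{w_t}{\bar u_s-\bar u_t}=f(t)-f(s)+\tfrac12\|w_s-w_t\|^2\le-f'(t)(s-t).
\]
Moreover, $\ip{w_t}{\bar u_s}=Y(s+\frac74\lambda_2)+O(1)$. For large $Y$ it follows that
\[
0\le\ip{w_t}{\bar u_s}\le\ell_t(s):=\ip{w_t}{\bar u_t}-f'(t)(s-t),
\]
with equality on the right at $s=t$. Both coefficients of the affine function $\ell_t$ are within $O(1)$ of those of $Y(s+\frac74\lambda_2)$. Hence $\ell_t=\theta_t\omega_2+\theta_t'\omega_1$ with $\theta_t=Y/4+O(1)$ and $\theta'_t=3Y/4+O(1)$. In particular, $0<\theta_t<\theta_t'$.

Append a coordinate $\zeta$, take $y=(\bar y,b+\lambda_2)$, and impose
\[
|\zeta|\le\omega_2,\qquad |\ip{w_t}{\bar u}-\theta_t\zeta|\le\theta_t'\omega_1\quad(t\in\Gamma).
\]
The point $(\bar u_s,s+\lambda_2)$ is feasible at $s$, where the lower bounds use $\theta_t\omega_2\le\theta'_t\omega_1$. For $s\in\Gamma$, its residual is $(w_s,-\theta_s)+(\theta_s+b-s)(0,1)$, and both corresponding constraints are tight. By Lemma \ref{block} it is the dual solution. Its middle coordinates are $\gamma(s)$. Uniform convergence follows because (i) makes the paths equicontinuous.
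\end{proof}

\subsection{Grids with fixed $\lambda_2$}
Let $\Lambda$ be a set of parameters. Define $R_N(\Lambda,T)$ as the infimum of those $R$ for which some grid $\Gamma\subset\Lambda$ of $N$ points and some procedure with $T$ products give a safe ball of radius at most $R\|y\|$, for all $\lambda\in\Lambda$ and all instances of all sizes. The procedure may use the solutions at all grid points, including those beyond the target.

\begin{Theorem}\label{grid1}
Let $\Lambda=[a,b]\times\{\lambda_2\}$, $\varphi(t)=\log(1+2\lambda_2/t)$ and $L=\varphi(a)-\varphi(b)$. For any finite $T=T(N)\ge0$,
\[
R_N(\Lambda,T)=\bigl(\tfrac14+o(1)\bigr)\sqrt{L/N}\qquad(N\to\infty).
\]
This is attained, without products, by a grid equally spaced in $\varphi$.
\end{Theorem}
\begin{proof}
The function $|\varphi'(t)|=1/t-1/(t+2\lambda_2)$ is smooth and positive on $[a,b]$.

\emph{Upper bound.} Use the stated grid, including $a$ and $b$. Let $s$ and $t=s+h$ be neighbours in it, so that $h=O(1/N)$ and $h|\varphi'(s)|=(1+o(1))L/N$. For $x=s+\xi h$ with $0\le\xi\le1$, convexity and \eqref{mono} give
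\begin{equation}\label{interp}
\begin{split}
\|u_x-(1-\xi)u_s-\xi u_t\|^2&\le(1-\xi)\|u_x-u_s\|^2+\xi\|u_x-u_t\|^2\\
&\le\tfrac h4(\|\beta_s\|_1-\|\beta_t\|_1).
\end{split}
\end{equation}
By \eqref{basic} and \eqref{mono}, $|J_s(\beta_s)-J_t(\beta_t)|\le\|y\|\|u_s-u_t\|=O(\sqrt h)\|y\|^2$. Since $\|D\beta\|_1\le2\|\beta\|_1$,
\[
\|\beta_s\|_1-\|\beta_t\|_1\le\frac{J_s(\beta_s)}{s}-\frac{J_t(\beta_t)}{t+2\lambda_2}\le\bigl(\tfrac14|\varphi'(s)|+O(\sqrt h)\bigr)\|y\|^2.
\]
So the right side of \eqref{interp} is at most $(1+o(1))L\|y\|^2/(16N)$.

\emph{Lower bound.} Divide $[a,b]$ into $N+1$ intervals of equal $\varphi$-length. One of them has no grid point in its interior. Let $h$ be its length and $t_0$ its midpoint. For $k\ge2$, put
\[
A=\omega_1/\omega_1(t_0,\lambda_2),\qquad B=\omega_k/\omega_k(t_0,\lambda_2).
\]
These affine functions of $\lambda_1$ equal $1$ at $t_0$, and have slopes $\alpha<\alpha'\le1/a$. Set
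\[
\theta=\tfrac12+\tfrac{h\alpha}4,\qquad\theta'=\tfrac12-\tfrac{h\alpha'}4,\qquad\tau^2=1-\theta-\theta'=\tfrac h4(\alpha'-\alpha).
\]
For large $N$, we have $0<\theta'<\theta<1$. The affine function $\theta B+\theta'A$ agrees with the concave function $\min\{A,B\}$ at $t_0\pm h/2$. It is therefore at least $\min\{A,B\}$ at every grid point.

In $\R^3$, take $y=(2,0,2/K)$ with $K>0$, and write $u=(u_1,u_2,\zeta/K)$. The unmarked constraints are
\begin{equation}\label{angular}
|u_1|\le A,\qquad|u_1|\le B,\qquad|\zeta|\le A,\qquad|\zeta|\le\theta B.
\end{equation}
The marked constraint is $|u_1-\zeta+\sigma\tau u_2|\le\theta'A$. The projection onto \eqref{angular} has $u_1=\min\{A,B,2\}$, $u_2=0$ and $\zeta=\min\{A,\theta B,2\}$. Consequently,
\begin{equation}\label{cases}
u_1=\zeta\qquad\text{or}\qquad0\le u_1-\zeta\le\min\{A,B\}-\theta B.
\end{equation}
In both cases the marked constraint holds at the grid points.

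At $t_0$, the point $u_\sigma=(1,-\sigma\tau,\theta/K)$ is feasible. The marked constraint and $\zeta\le\theta B$ are tight there, and
\[
y-u_\sigma=(1,\sigma\tau,-K)+\bigl(K+(2-\theta)/K\bigr)(0,0,1).
\]
Thus $u_\sigma$ is the projection at $t_0$, and Lemma \ref{hide} yields $R\ge\tau/\|y\|$. As $k,K\to\infty$, this tends to $\frac14\sqrt{h|\varphi'(t_0)|}=(\frac14+o(1))\sqrt{L/N}$.
\end{proof}

\begin{Remark}\label{adaptive}
It is essential that the grid is fixed in advance. First solve at the endpoints of $N$ equal subintervals of $[a,b]$. Let $\nu_i$ be the decrease of $\|\beta_t\|_1$ on the $i$-th one, and let $\nu=\sum_i\nu_i\le\|y\|^2/(4a)$. Then split each subinterval with $\nu_i>0$ into $\lceil N\nu_i/\nu\rceil$ equal parts. This adds at most $N$ points, and \eqref{interp} gives the radius $\|y\|\sqrt{(b-a)/a}/(4N)$ everywhere. One round of refinement thus restores the order $1/N$, in line with the adaptive bounds of \cite{giesen} for objective values.
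\end{Remark}

\subsection{Grids in both parameters}
\begin{Theorem}\label{grid2}
Let $\Lambda\subset(0,\infty)^2$ be a compact rectangle with nonempty interior. For any finite $T=T(N)\ge0$, we have $R_N(\Lambda,T)=\Theta(N^{-1/3})$, with constants depending only on $\Lambda$.
\end{Theorem}
\begin{proof}
Use the coordinates $\chi=\log\omega_1$ and $\varphi=\log(1+2\lambda_2/\lambda_1)$.

\emph{Upper bound.} Cover $\Lambda$ by $O(\tau^{-3})$ boxes with sides $\tau$ in $\chi$ and $\tau^2$ in $\varphi$, and choose a point of $\Lambda$ in each. Two parameters in one box have $|1-\rho_0|=O(\tau)$ and $\rho_1-\rho_0=O(\tau^2)$. Hence \eqref{modulus} gives the radius $O(\tau)\|y\|$.

\emph{Lower bound.} For $\lambda^0\in\Lambda$, put $A=\omega_1/\omega_1(\lambda^0)$ and $B=\omega_2/\omega_2(\lambda^0)$. Fix $C=C(\Lambda)$ such that $1/C\le A\le C$ on $\Lambda$ for all $\lambda^0$. Since $\omega_2/\omega_1=(1+e^{-\varphi})/2$, the quantities $|A-1|$ and $|A-B|$ are comparable to the distances from $\lambda^0$ in $\chi$ and $\varphi$, respectively. We want every grid point to satisfy
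\begin{equation}\label{empty}
|A-1|\ge(2C+5)\tau\qquad\text{or}\qquad|A-B|\ge2C\tau^2.
\end{equation}
Each grid point excludes a set of $\lambda^0$ of area $O(\tau^3)$. So a suitable $\lambda^0$ exists when $\tau$ is a small constant times $N^{-1/3}$.

In $\R^5$, write $u=(u_1,u_2,\zeta,x_1,x_2)$ and take $y=(2,0,2,2,1)$. The unmarked constraints are \eqref{angular} with $\theta=\frac12$, together with $|x_1\pm\tau(x_2-x_1)|\le A$. The marked constraint is
\[
|u_1-\zeta+x_1+\sigma\tau u_2|\le(\tfrac32-\tau^2)A.
\]
Consider the projection onto the unmarked constraints. It has $u_2=0$, and \eqref{cases} gives
\begin{equation}\label{def1}
0\le u_1-\zeta\le\tfrac12A-\tfrac12\min\{A,|A-B|\}.
\end{equation}
Its part $x=(x_1,x_2)$ satisfies $\|x\|\le\sqrt5$ and $\|(2,1)-x\|\le\sqrt5$. The two linear forms in $x$ differ by $O(\tau)$, so for small $\tau$ they cannot be tight with opposite signs. Hence $(2,1)-x=\mu(1-\xi\tau,\xi\tau)$ for some real $\mu$ and $|\xi|\le1$. This gives $|1-x_2|\le5\tau$.

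If $\mu\le0$, then $x_1\ge2$. If $\mu>0$, one of the forms equals $A$, so $x_1\ge A-O(\tau)$. In both cases $x_1>0$. The constraints also give $A-x_1\ge\tau|x_2-x_1|\ge0$, and $|x_2-x_1|\ge|A-1|-5\tau-(A-x_1)$. Therefore
\begin{equation}\label{def2}
0<x_1\le A-\tfrac\tau2(|A-1|-5\tau)_+.
\end{equation}
Add \eqref{def1} and \eqref{def2} and use \eqref{empty}. At every grid point we get $0\le u_1-\zeta+x_1\le\frac32A-C\tau^2$, so the marked constraint holds.

At $\lambda^0$, the point $u_\sigma=(1,-\sigma\tau,\frac12,1,1)$ is feasible. The marked constraint and $\zeta\le B/2$ are tight, and
\[
y-u_\sigma=(1,\sigma\tau,-1,1,0)+\tfrac52(0,0,1,0,0).
\]
So $u_\sigma$ is the projection at $\lambda^0$, and Lemma \ref{hide} yields $R\ge\tau/\sqrt{13}$.
\end{proof}

\section{Conclusion}
When $\lambda_2$ is fixed, the constraints of short and long blocks tighten at different relative rates as $\lambda_1$ decreases. Two nearly parallel constraints can then move the dual solution by the square root of the step. For deterministic procedures that use column norms and at most $(n-5)/6$ products, this effect determines the smallest guaranteed safe radius exactly. It also determines the optimal rates for grids fixed in advance, while Remark \ref{adaptive} shows that refining the grid once avoids the loss for fixed $\lambda_2$. Our lower bounds do not cover rules that use the Gram matrix or assume a well-conditioned design.

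\end{document}
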